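# Polynomial Lifts Are Incompressible: NP-Hardness of Fitting Any Smaller Model to Data from Polynomial Activation Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer network with a degree $k$ polynomial activation is linear in a lifted space of dimension $\binom{d+k}{k}$. It can therefore be fitted in polynomial time, but the fitted model may be far larger than the network that generated the data. We prove that this overhead is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if the learner may change the depth, the activation and the architecture.

For data fitted exactly by a fully connected degree two network with $d^\epsilon$ neurons, we show that it is hard to reach training accuracy $\frac12+\epsilon$ with any model that has $d^{2-\epsilon}$ real parameters. For convolutional networks with average pooling, we find the threshold at every degree, including its leading constant: $\binom{d+k}{k}$ parameters suffice, and $(1-\epsilon)\binom{d+k}{k}$ do not. The lower bounds cover all models built from a fixed polynomial number of arithmetic operations, comparisons and exponentials, with unrestricted real weights. The proof encodes satisfiability in the ranks of Hankel matrices and then hides the labels behind a random linear mask. It does not use the PCP theorem.

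## 1 Introduction

We ask how many parameters a model must have before it can be trained efficiently. Our starting point is the work of Bartan and Pilanci [BP21] on the networks

$$f(x)=\sum_{j=1}^m\sigma(x^Tu_j)\alpha_j,\qquad x\in\mathbb R^d, \tag{1}$$

and on their convolutional counterparts with global average pooling,

$$f(x)=\sum_{j=1}^m\alpha_j\,\frac1K\sum_{l=1}^K\sigma(x_{(l)}^Tu_j). \tag{2}$$

Here $x_{(1)},\dots,x_{(K)}\in\mathbb R^d$ are the patches of a sample, and $\sigma$ is a polynomial. For degree two and a suitable regularizer, they reduce training exactly to a semidefinite program (SDP) with $O(d^2)$ variables. Its solution yields a network with at most $2(d+1)$ neurons.

If a narrow network explains the data, one would like an answer of comparable size. The hardness of optimizing (1) exactly does not exclude this. A learner could use a moderately wider network, or switch to a deep ReLU network or an attention model. We show that in the worst case none of these choices helps: the lifted model is essentially the smallest one that can be found. Table 1 summarizes the results.

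| Network that fits the data | Model sought | Found in polynomial time | NP-hard | Result |
|---|---|---|---|---|
| (1), degree 2, $d^\epsilon$ neurons | any | $\binom{d+2}{2}$ parameters | $d^{2-\epsilon}$ parameters | Thm 3.1 |
| (2), degree $k$, $d^\epsilon$ filters | any | $\binom{d+k}{k}$ parameters | $(1-\epsilon)\binom{d+k}{k}$ parameters | Thm 5.1 |
| (2), $\sigma(t)=t^2$, $d^\epsilon$ filters | (2) | $d$ filters | $(1-\epsilon)d$ filters | Cor 5.2 |
| (2), $\sigma(t)=t^k$, $d^\epsilon$ filters | (2) | $O(d^{k-1})$ filters | $(1-\epsilon)d^{k-1}/k!$ filters | Cor 5.2 |

*Table 1. The third column refers to an exact fit and the fourth to accuracy $\frac12+\epsilon$. "Any" refers to Definition 1. Hardness is under randomized reductions.*

### 1.1 Overview of Our Contributions

- For fully connected networks of degree two, we prove that the size of the semidefinite lift is optimal up to a factor $d^\epsilon$, among models of every architecture.
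- For pooled networks of every degree $k\ge2$, we prove that the lift is optimal up to a factor $1-\epsilon$. Since $k$ is arbitrary, no fixed polynomial amount of overparameterization makes training tractable.
- We deduce that the width bound $d$ for the quadratic activation cannot be lowered by any constant factor in the pooled architecture, even when $d^\epsilon$ filters fit the data.
- We construct linear systems of Hankel matrices whose solutions can have rank one when a formula is satisfiable, and must contain a full rank matrix otherwise. The number of unknowns is nearly linear in that rank, which is what makes a parameter count possible.

### 1.2 Prior Work

Training polynomial networks by linearization appears in [LSS14]. Benign landscapes for wide quadratic networks are established in [DL18, SJL19]. Besides the exact SDP, [BP21] proves that exact training with weight decay is NP-hard as the regularization coefficient tends to zero.

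Most NP-hardness results for learning restrict the form of the output, as in [BR92, ABFKP08]. For quadratic networks, limiting the width gives a rank minimization problem. Hardness with a gap in the rank is known for matrix completion [HMRW14, CH25] and for subspaces of matrices over finite fields [GRT26]. A rank lower bound does not constrain other models, since a matrix of full rank can have a short description.

The closest result for unrestricted models is due to Hirahara [H22]. He proved that approximating the length of the shortest program that weakly predicts a sample is NP-hard, within a subpolynomial factor. We borrow his idea of hiding the label in the input under a mask that a short predictor can remove only if it has a witness. His theorem counts bits of arbitrary programs and ours counts real parameters, so neither contains the other. To our knowledge, ours is the first NP-hardness result for neural networks that reaches the optimal model size without fixing the learner's architecture. Some size restriction on the model is expected in any such result [ABX08].

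Several ingredients are classical. Encoding a hard problem as an intersection of automata is due to Kozen [K77]. The version for inverse automata and free groups is in [BMMW00] and uses the folded graphs of Stallings [S83]. Recovering atoms from a singular Hankel matrix goes back to Prony and Sylvester. Volume bounds derived from counts of connected components are developed in [YC04]. Sets with distinct sums are studied in [BC62].

### 1.3 Notation

We write $s_1(F)\ge s_2(F)\ge\cdots$ for the singular values of $F$, and $\|\cdot\|$ for the Euclidean norm. The bracket $[\,\cdot\,]$ around a statement is its indicator. The constants $k\ge2$, $\epsilon\in(0,\frac12)$ and $C\ge1$ are fixed throughout.

The symbol $\mathrm{poly}$ denotes a quantity bounded by a polynomial in $d$, or in $N$ and $R$ when we discuss Theorem 3.2. The data will be generated with a precision parameter $B$. **No quantity denoted by $\mathrm{poly}$ depends on $B$**, and $B$ is chosen last. The *grid* consists of the points of a unit cube whose coordinates are multiples of $2^{-B}$.

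### 1.4 Preliminaries on Parametric Models

**Definition 1 (Model).** A *model* is a circuit over $\mathbb R$. Its sources are input coordinates, parameters $\theta_1,\dots,\theta_p$ and the constant $1$. Its gates are $+$, $-$, $\times$, $\exp$, and the two *guarded* operations $t\mapsto[t>0]$ and $t\mapsto[t>0]/t$, both of which return $0$ for $t\le0$. The last gate is of the form $[t>0]$, and its two values are read as the labels $\pm1$. The *size* is the number of nodes.

The parameters are arbitrary real numbers and can be shared. This covers networks of any depth with ReLU, polynomial, sigmoid, tanh or swish activations, as well as convolutions, max pooling, recurrence and softmax attention.

Fixing the outcomes of the guards turns the value of each gate into an analytic function on an open set. We call these functions *branches*. Their gradients are computed by circuits of polynomial size.

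We use two published results.

**Fact 1** (Khovanskii [K91]; see [GV04]). A subset of $\mathbb R^a$ defined by polynomial equations of bounded degree in $x_1,\dots,x_a,e^{x_1},\dots,e^{x_a}$ has at most $2^{O(a^2)}$ connected components.

**Fact 2** ([KM97]; [AB99, Theorem 8.14]). Suppose a class of classifiers has $p$ real parameters and is evaluated by $s$ arithmetic operations, comparisons and exponentials. Then its VC dimension is $O(s^2p^2)$.

Call a set *tame* if it is a coordinate projection of the set accepted by a circuit of size $\mathrm{poly}$, with arbitrary real constants allowed. To apply Fact 1, fix the guards, introduce one variable for each gate, and write $t>0$ as $tv^2=1$ and $t\le0$ as $t=-v^2$. It follows that

$$\text{a tame set meets each axis-parallel line in at most }2^{\mathrm{poly}}\text{ points and intervals.} \tag{3}$$

Discretizing one coordinate at a time then shows that

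$$\text{the grid probability of a tame subset of a unit cube is within }2^{\mathrm{poly}-B}\text{ of its volume.} \tag{4}$$

### 1.5 Paper Organization

Section 2 recalls the lifted model. Section 3 states the result for fully connected networks and builds the Hankel systems. Section 4 converts these systems into data and finishes the proof. Section 5 treats average pooling, and Section 6 discusses limitations. Two technical proofs are in the appendix.

## 2 Lifted Models for Networks with Polynomial Activations

Let $\sigma$ have degree $k$, and let $\phi(x)$ list the monomials of degree at most $k$ in $x\in\mathbb R^d$. The network (1) is linear in $\phi(x)$, and the network (2) is linear in $\frac1K\sum_l\phi(x_{(l)})$. Whenever a network of any width fits rational data, Gaussian elimination therefore finds an exact fit with $\binom{d+k}{k}$ parameters.

We will also need to pass from polynomials back to networks.

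**Lemma 2.1.** *If $\sigma$ has degree $k$, every product of $k$ linear forms is computed by a network (1) with at most $2^k(k+1)$ neurons.*

*Proof.* By polarization, the product is a linear combination of $2^k$ powers $(x^Tu)^k$. The finite difference $\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(jt)$ is a nonzero multiple of $t^k$. ∎

Grouping monomials writes any form of degree $k$ as a sum of $O(d^{k-1})$ such products. This gives the upper bound in the last row of Table 1. Diagonalization gives the one in the third row.

## 3 Hardness for Fully Connected Networks

**Theorem 3.1 (Optimality of the lift for fully connected networks).** *Let $\sigma$ have degree two. There is a randomized polynomial-time reduction from 3-CNF formulas to samples $(x_i,y_i)\in\mathbb Q^d\times\{\pm1\}$, $i=1,\dots,n$, with the following properties.*

1. *If the formula is satisfiable, a network (1) with at most $d^\epsilon$ neurons has $f(x_i)=y_i$ for all $i$.*
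2. *Otherwise, with probability at least $2/3$, every model of size at most $d^C$ with at most $d^{2-\epsilon}$ parameters has training accuracy below $\frac12+\epsilon$, for all values of its parameters.*

Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no method that trains and predicts in polynomial time can guarantee that accuracy with such a model.

The proof has two parts. The first, given below, encodes the formula in Hankel matrices. The second, in Section 4, turns their rank into a lower bound on the number of parameters.

### 3.1 Hankel Systems

For $w_e=(w_{e,0},\dots,w_{e,4R})$, define the $(R+1)\times(3R+1)$ matrix

$$H(w_e)=(w_{e,i+j})_{0\le i\le R,\ 0\le j\le3R}.$$

**Theorem 3.2 (Rank one or full rank).** *Let a 3-CNF formula have $N$ variables and at most $N$ clauses, and let $R\ge2$. In time $\mathrm{poly}$ one can construct a set $\mathcal E$ of size $O(N^2\log R)$ and an integer linear system $Aw=b$ in the unknowns*

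$$w=(w_e)_{e\in\mathcal E}\in\mathbb R^\ell,\qquad \ell=|\mathcal E|(4R+1),$$

*such that the following holds for some $\kappa=2^{-\mathrm{poly}}$.*

1. *If the formula is satisfiable, there is a solution with $w_{e,t}=c_ez_e^{\,t}$ for real numbers $c_e,z_e$.*
2. *Otherwise, every $w$ with $\|Aw-b\|\le\kappa$ has an index $e$ with $s_{R+1}(H(w_e))\ge\kappa$.*

We call $w$ *admissible* if $\|Aw-b\|\le\kappa$. No bound on $\|w\|$ is assumed.

### 3.2 Flows on a Free Group

Let $T=\lceil\log_2(R+1)\rceil$. Let $\mathbb F$ be the free group on the letters $a_{t,i,\beta}$, where $1\le t\le T$, $1\le i\le2N$ and $\beta\in\{0,1\}$. We call $t$ the *pass*, and write $\mathbb F_t$ for the subgroup generated by the letters of pass $t$.

For each pass $t$ and clause $j$ we define a directed graph $\Gamma_{t,j}$. It reads an assignment twice. The first reading stores the variables of the clause, and the second erases them.

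- A node is a pair $(i,\omega)$ with position $0\le i\le2N$. The record $\omega$ assigns values to those variables $v$ of the clause with $v\le i<N+v$. At position $N$, only records that satisfy the clause are kept.
- An edge labeled $a_{t,i,\beta}$ joins $(i-1,\omega)$ to $(i,\omega')$ if the records agree on their common variables, and any variable stored or erased in this step has value $\beta$.

There is a unique *start* node at position $0$ and a unique *end* node at position $2N$. No two edges with the same label enter the same node or leave the same node. The label of a walk is the product of its letters from right to left, with inverses for edges traversed backward. Thus a non-backtracking walk has a reduced label.

**Lemma 3.3.** *If one reduced word labels a walk from start to end in $\Gamma_{t,j}$ for every clause $j$, then the formula is satisfiable.*

*Proof.* The sequence of positions depends only on the word. Stop at the first visit to position $N$. For each $i\le N$, assign to variable $i$ the bit used in the last crossing between positions $i-1$ and $i$. That crossing is forward, and the walk then stays in positions $i,\dots,N$. So in each graph, the record reached at position $N$ is the restriction of this assignment to the clause. Every such record satisfies its clause. ∎

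Let $\mathcal E$ consist of the edges of all these graphs together with the indices $1,\dots,T$. Write $a_e$ for the label of an edge $e$. A *flow* is a family of finitely supported functions $\mu_e:\mathbb F\to\mathbb R$, $e\in\mathcal E$, such that for every node $\nu$ of every $\Gamma_{t,j}$ and every $\gamma\in\mathbb F$,

$$\sum_{e\text{ into }\nu}\mu_e(a_e^{-1}\gamma)-\sum_{e\text{ out of }\nu}\mu_e(\gamma)+[\nu\text{ is the start}]\,\mu_{t-1}(\gamma)-[\nu\text{ is the end}]\,\mu_t(\gamma)=0. \tag{5}$$

Here $\mu_0(\gamma)=[\gamma=1]$. Each equation has at most four terms.

A satisfying assignment, read twice in every pass, gives paths with a common label in all graphs of that pass. Sending one unit along these paths gives a flow in which each $\mu_e$ is supported on at most one point. The next lemma shows that without a satisfying assignment the support is large, even though negative values are allowed.

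**Lemma 3.4.** *If the formula is unsatisfiable, every flow satisfies $|\operatorname{supp}\mu_T|\ge2^T$.*

*Proof.* Call $(t,\gamma)$ an *active point at level $t$* if $\mu_t(\gamma)\ne0$.

For a pass $u$ and a clause $j$, consider the graph on pairs $(\nu,\gamma)$ in which each edge $e:\nu\to\nu'$ of $\Gamma_{u,j}$ joins $(\nu,\gamma)$ to $(\nu',a_e\gamma)$. Identify $(\text{start},\gamma)$ with $(u-1,\gamma)$, and $(\text{end},\gamma)$ with $(u,\gamma)$. Summing (5) over a connected component cancels all edge terms. Hence a component that contains an active point $(t,\gamma)$ contains another one, $(t',h\gamma)$. A shortest walk between them shows that $h\in\mathbb F_u\setminus\{1\}$. The exponent sum of $h$ is $2N(t'-t)$, so $h$ determines $t'$.

We grow a tree from $(0,1)$, beginning with pass $1$. At a vertex that uses pass $u$, choose one such partner for each clause, and make the distinct partners its children. A child at level $T$ is a leaf. A child at level $0<t'<T$ continues with the pass in $\{t',t'+1\}\setminus\{u\}$.

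Consecutive words $h$ on a branch lie in different free factors of $\mathbb F$. Distinct vertices of the tree therefore carry distinct group elements. In particular, no child is at level $0$. The tree is finite because the supports are finite, and all its leaves are at level $T$.

If a vertex has only one child, then the same word $h$ was chosen for every clause. By Lemma 3.3, applied to $h$ or $h^{-1}$, that child is at the same level as its parent. Every path from the root to a leaf changes level at least $T$ times, so it passes through at least $T$ vertices with two or more children. The tree thus has at least $2^T$ leaves. ∎

### 3.3 From Flows to Moments

We now store each $\mu_e$ in $4R+1$ numbers. Consider

$$S_1=\begin{pmatrix}1&4\\0&1\end{pmatrix},\qquad S_2=\begin{pmatrix}1&0\\4&1\end{pmatrix},\qquad\mathbb D=\{z\in\mathbb C:|z-1|<\tfrac12\}.$$

Let the matrices act by Möbius transformations. Nonzero powers of $S_1$ map $\{|z|<2\}$ into $\{|z|>2\}$. Nonzero powers of $S_2$ map $\{|z|>\frac12\}$ into $\{|z|<\frac12\}$. So every nontrivial reduced word in $S_1,S_2$ moves $\mathbb D$ off itself.

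Identify the letters of $\mathbb F$ with the free generators $S_1^iS_2S_1^{-i}$, $i=1,\dots,4NT$. Then

$$\text{the sets }\gamma\mathbb D,\ \gamma\in\mathbb F,\text{ are pairwise disjoint.} \tag{6}$$

Regard $w_e$ as a linear functional on binary forms of degree $4R$, by $w_e(X^tY^{4R-t})=w_{e,t}$. Set $w_0(F)=F(1,1)$. The system $Aw=b$ consists of the equations

$$\sum_{e\text{ into }\nu}w_e(F\circ a_e)-\sum_{e\text{ out of }\nu}w_e(F)+[\nu\text{ is the start}]\,w_{t-1}(F)-[\nu\text{ is the end}]\,w_t(F)=0 \tag{7}$$

for all nodes $\nu$ of all $\Gamma_{t,j}$ and all monomials $F$ of degree $4R$. Its coefficients are integers of polynomial bit length.

Every flow gives a solution

$$w_e(F)=\sum_\gamma\mu_e(\gamma)\,F\big(\gamma(1,1)^T\big).$$

The second coordinate of $\gamma(1,1)^T$ is odd, and hence nonzero. A function $\mu_e$ supported on at most one point therefore gives $w_{e,t}=c_ez_e^{\,t}$. This proves part 1 of Theorem 3.2.

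For part 2, we show in the appendix that an admissible $w$ whose Hankel matrices are all nearly singular yields a flow with $|\operatorname{supp}\mu_T|\le R<2^T$. This contradicts Lemma 3.4.

## 4 Masked Labels

### 4.1 Data Generation Procedure

Let $\Phi(\xi)\in\mathbb R^{\ell\times D}$ have entries that are integer polynomials in a vector $\xi$, of bounded degree and polynomial bit length. Let $\iota$ be an explicit integer affine map that writes $(\xi,v_0,v)$ as a network input. All dimensions are $\mathrm{poly}$. We will choose $\Phi$ and $\iota$ separately for each architecture.

> **Masked Data Generation**
>
> 0. Set $\delta=2^{-B}$. Draw one *key* $P\in[0,1]^D$ from the grid.
> 1. For each sample, draw a uniform label $y\in\{\pm1\}$ and independent grid vectors $\xi$ and $\zeta$.
> 2. Set $v=A^T\zeta-\Phi(\xi)P$ and $v_0=\delta y-b^T\zeta$.
> 3. Output the input $\iota(\xi,v_0,v)$ with the label $y$.

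Any solution of $Aw=b$ removes the mask:

$$v_0+w^Tv+w^T\Phi(\xi)P=\delta y. \tag{8}$$

For a satisfiable formula, the left side will be a narrow network. For the converse, define the matrix $\Psi(\xi,w)$ by

$$\Psi(\xi,w)P=\nabla_\xi\big(w^T\Phi(\xi)P\big).$$

We show that the decision boundary of any successful model reveals $\Psi(\xi,w)P$ for an admissible $w$. The following lemma, proved in the appendix, says that a model cannot reveal more independent linear functions of the key than it has parameters.

**Lemma 4.1 (Parameter counting).** *Let a matrix $F(\vartheta)$ and a vector $g(\vartheta)$ be computed by a circuit of size $\mathrm{poly}$, with arbitrary real constants, from fewer than $M$ real variables $\vartheta$. If $P$ is uniform in $[0,1]^D$, then for all $\lambda,\kappa'>0$,*

$$\Pr\big[\exists\vartheta:\ s_M(F(\vartheta))\ge\kappa',\ \ \|F(\vartheta)P-g(\vartheta)\|\le\lambda\big]\le2^{\mathrm{poly}}\lambda/\kappa'.$$

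*If $P$ is drawn from the grid, the bound increases by at most $2^{\mathrm{poly}-B}$.*

**Theorem 4.2 (From rank to model size).** *Let $J,M\le\mathrm{poly}$ and $\kappa'\ge2^{-\mathrm{poly}}$. Suppose that independent uniform points $\xi_1,\dots,\xi_J$ of the unit cube satisfy*

$$s_M\begin{pmatrix}\Psi(\xi_1,w^1)\\ \vdots\\ \Psi(\xi_J,w^J)\end{pmatrix}\ge\kappa'\quad\text{for all admissible }w^1,\dots,w^J, \tag{9}$$

*with probability at least $1-\frac12(\epsilon/2)^J$. Let $B$ and the number of samples $n$ be sufficiently large polynomials in $d$. Then, with probability at least $2/3$, every model of size at most $d^C$ with $p<M-J(\ell+1)$ parameters has training accuracy below $\frac12+\epsilon$, for all values of its parameters.*

*Proof.* We first take $z=(\xi,\zeta)$ to be continuously uniform in its cube. Call a key *bad* if some such model, with some parameter vector $\theta$, has accuracy at least $\frac12+\frac\epsilon2$ on the resulting distribution. Fix a bad key together with this model and $\theta$.

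**Step 1: The decision boundary meets many short segments.** For $|t|\le\delta$, let

$$x(z,t)=\iota\big(\xi,\ t-b^T\zeta,\ A^T\zeta-\Phi(\xi)P\big).$$

If the predictions at $x(z,\delta)$ and $x(z,-\delta)$ agree, exactly one of them is correct. They must therefore disagree on a set of $z$ of volume at least $\epsilon$.

Raise the threshold of every guard from $0$ to $\eta>0$. On each fixed input, no gate value changes once $\eta$ is small enough. So for all small $\eta$, the disagreement set has volume at least $3\epsilon/4$.

Write a branch as $q(\theta,\xi,v_0,v)$, and let $Q(z,t)$ be its value at $x(z,t)$. By Sard's theorem, we can choose $\eta$ to be a regular value of each of the finitely many functions $Q$.

Suppose that no guard has argument exactly $\eta$ anywhere on the segment $t\mapsto x(z,t)$. By induction over the gates, all guards are then locally constant, so the prediction is constant on the segment. Hence, for each $z$ in the disagreement set, some branch satisfies $Q(z,t)=\eta$ with $|t|\le\delta$.

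**Step 2: At most of these crossings, the boundary is nearly flat.** Put $\lambda=2^{-B/2}$. Fix a branch, an index $i$, and all coordinates of $z$ except $z_i$. Consider the curve

$$\{(z_i,t):\ Q=\eta,\ \ |\partial_{z_i}Q|>\lambda|\partial_tQ|,\ \ |t|\le\delta\}.$$

Locally it is the graph of a function of $t$ with slope below $1/\lambda$. For each $t$ its points are isolated, so by (3) there are at most $2^{\mathrm{poly}}$ of them. Its projection to the $z_i$ axis therefore has length at most $2^{\mathrm{poly}}\delta/\lambda$.

Integrate over the other coordinates, and sum over $i$ and over the branches. The total is $2^{\mathrm{poly}-B/2}\le\epsilon/4$. Thus, for a set of $z$ of volume at least $\epsilon/2$, there is a crossing with

$$|\partial_{z_i}Q|\le\lambda|\partial_tQ|\quad\text{for every }i.$$

At such a crossing $\partial_tQ\ne0$, because $\eta$ is a regular value. Call $\xi$ *useful* if it is part of such a $z$. Useful points have volume at least $\epsilon/2$.

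**Step 3: The normal vector reveals part of the key.** At such a crossing, define

$$w=\frac{\nabla_vq}{\partial_{v_0}q},\qquad g=\frac{\nabla_\xi q}{\partial_{v_0}q}.$$

Since $\partial_tQ=\partial_{v_0}q$, the chain rule gives

$$\frac{\nabla_\zeta Q}{\partial_tQ}=Aw-b,\qquad\frac{\nabla_\xi Q}{\partial_tQ}=g-\Psi(\xi,w)P.$$

Both vectors have norm at most $\mathrm{poly}\cdot\lambda$. In particular, $w$ is admissible when $B$ is large. For a fixed branch and a fixed $\xi$, the pair $(w,g)$ is computed from $(\theta,v_0,v)$ by a circuit that does not involve $P$.

**Step 4: Bad keys are rare.** Draw $\xi_1,\dots,\xi_J$ independently of $P$. For each bad key, with probability at least $\frac12(\epsilon/2)^J$, all these points are useful and (9) holds.

In that event, stack the $J$ relations from Step 3. The result is the event of Lemma 4.1, with error $\mathrm{poly}\cdot\lambda$. Its variables $\vartheta$ are $\theta$ and the $J$ pairs $(v_0,v)$, which number $p+J(\ell+1)<M$. There are $2^{\mathrm{poly}}$ choices for the model and for the $J$ branches.

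Apply the lemma for each fixed $\xi_1,\dots,\xi_J$ and take a union bound over these choices. This gives

$$\tfrac12(\epsilon/2)^J\,\Pr[P\text{ is bad}]\le2^{\mathrm{poly}-B/2}.$$

For a large enough polynomial $B$, the key is bad with probability at most $1/6$.

**Step 5: Passing to a finite sample.** Fix a key that is not bad. By (4), drawing $z$ from the grid changes every accuracy by at most $\epsilon/4$. There are $2^{\mathrm{poly}}$ models, and by Fact 2 each has VC dimension $\mathrm{poly}$. Uniform convergence shows that, for a polynomial $n$, all training accuracies are within $\epsilon/4$ of their expectations with probability at least $5/6$. ∎

### 4.2 Proof of Theorem 3.1

Apply Theorem 3.2 with an odd number $R=2r-1$. Place the matrices $H(w_e)$ side by side to form a matrix $H(w)$ with $2r$ rows and at most $\ell$ columns.

Let the key $P$ be a matrix with $2(\ell+1)$ columns and one row for each column of $H(w)$. Put $K=\lceil3\ell/r\rceil$. Let $\xi$ consist of $K$ pairs

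$$(\pi_j,\pi_j')\in[0,1]^{2r}\times[0,1]^{2(\ell+1)},$$

and define $\Phi$ and $\iota$ by

$$w^T\Phi(\xi)P=\sum_{j=1}^K\pi_j^TH(w)P\pi_j',\qquad\iota(\xi,v_0,v)=(1,\xi,v_0,v).$$

The input dimension satisfies $R\le d=O(R|\mathcal E|^2)$.

**Satisfiable formulas.** Take $w$ from part 1 of Theorem 3.2. Each $H(w_e)$ has rank at most one. The left side of (8) is therefore a sum of $K|\mathcal E|+1$ products of two linear forms in the input, the last being $1\cdot(v_0+w^Tv)$. By Lemma 2.1, it is a network with $O(|\mathcal E|^2)$ neurons. Dividing the output weights by $\delta$ fits every label exactly.

**Unsatisfiable formulas.** Every admissible $w$ now has $s_{2r}(H(w))\ge\kappa$. We verify (9) with $J=r$ and $M=2r(\ell+1)$.

Write $\pi_{ij}$ for the vector $\pi_j$ in $\xi_i$. Let $V$ be the matrix with rows $\pi_{ij}^TH(w^i)$. The derivatives with respect to the vectors $\pi'_j$ show that the matrix in (9) contains the map $P\mapsto VP$ as a block of rows. This map has the singular values of $V$, each repeated $2(\ell+1)$ times. It therefore suffices to bound $s_r(V)$ from below.

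Suppose $s_r(V)<\kappa'$. Then some matrix $U$ with $r$ orthonormal columns satisfies

$$\|(I-UU^T)H(w^i)^T\pi_{ij}\|\le\kappa'\quad\text{for all }i,j.$$

As a linear map of all the vectors $\pi_{ij}$, the left side has $JK$ diagonal blocks. Each block differs from $H(w^i)^T$ by a matrix of rank at most $r$, so it has at least $r$ singular values of size at least $\kappa$. In total there are at least $JKr\ge3r\ell$ such singular values.

The map depends only on $U,w^1,\dots,w^J$, which comprise at most $2r\ell$ variables. We apply Lemma 4.1 with the vectors $\pi_{ij}$ in the role of the key. It shows that admissible vectors with $s_r(V)<\kappa'$ exist with probability at most $2^{\mathrm{poly}}\kappa'$. A suitable $\kappa'=2^{-\mathrm{poly}}$ therefore satisfies the hypothesis of Theorem 4.2.

That theorem excludes all models with fewer than $M-J(\ell+1)=r(\ell+1)$ parameters, and $r(\ell+1)>R^2$.

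Finally, $|\mathcal E|=O(N^2\log R)$. Taking $R$ to be a sufficiently large polynomial in $N$ gives both $R^2\ge d^{2-\epsilon}$ and $O(|\mathcal E|^2)\le d^\epsilon$. ∎

**Remark 4.3.** The same data are classified perfectly by a narrow sigmoid, tanh or swish network. The constant input coordinate supplies biases. A second difference of the activation, taken at a point where its second derivative is nonzero, approximates $t^2$ arbitrarily well on the finite sample. Theorem 3.1 thus holds for these activations too, with correct signs in place of an exact fit.

## 5 Convolutional Networks with Average Pooling

With pooling, one sample can depend on all the lifted parameters. A single normal vector is then enough, and almost nothing is lost in the count.

**Theorem 5.1 (Sharp optimality of the lift at every degree).** *Let $\sigma$ have degree $k\ge2$. There is a randomized polynomial-time reduction from 3-CNF formulas to rational samples with $K=O(d^k)$ patches in $\mathbb R^d$ and labels $\pm1$, with the following properties.*

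1. *If the formula is satisfiable, a network (2) with at most $d^\epsilon$ filters fits every label exactly.*
2. *Otherwise, with probability at least $2/3$, every model of size at most $d^C$ with at most $(1-\epsilon)\binom{d+k}{k}$ parameters has training accuracy below $\frac12+\epsilon$, for all values of its parameters.*

*Proof.* Let $d$ be a sufficiently large polynomial in $N$, and put

$$d_0=\Big\lceil\big(1-\tfrac{\epsilon}{2k}\big)d\Big\rceil,\qquad M=\binom{d_0+k-1}{k},\qquad h=k-1.$$

**Exponents with distinct sums.** Choose a prime $q$ with $d_0<q\le2d_0$. For $1\le i\le d_0$, define

$$n_i=\sum_{j=1}^h(i^j\bmod q)\,(hq)^{j-1}.$$

Adding $h$ of these numbers causes no carries in base $hq$. The sum therefore determines the first $h$ power sums of the indices modulo $q$. Since $q>h$, Newton's identities then determine the multiset of indices. All these sums are at most $R=h(hq)^h=O(d^{k-1})$. Apply Theorem 3.2 with this $R$.

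**The mask.** Write $w_e[\,\cdot\,]$ for the linear functional on polynomials in $z$ with $w_e[z^t]=w_{e,t}$. For a key $P=(P_{e,i,j})$, define a form of degree $k$ on $\mathbb R^{d_0}$ by

$$f_{w,P}(x)=\sum_{e\in\mathcal E}w_e\left[\Big(\sum_{i=1}^{d_0}x_iz^{n_i}\Big)^{k-1}\Big(\sum_{i=1}^{d_0}\sum_{j=0}^{3R}P_{e,i,j}\,x_iz^j\Big)\right].$$

Let $b_1,\dots,b_M$ be the nonnegative integer vectors in $\mathbb R^{d_0}$ whose entries sum to $k$. These are the standard interpolation nodes of a simplex, so a form of degree $k$ is determined by its values on them. For $\xi\in[0,1]^M$, define $\Phi$ by

$$w^T\Phi(\xi)P=\sum_{l=1}^Mf_{w,P}\big((1+\xi_l)b_l\big).$$

**The patches.** The first $M$ patches are the vectors $(1+\xi_l)b_l$, padded with zeros.

To encode $(v_0,v)$, let $r=\lceil(4R+1)^{1/k}\rceil$. Reserve further coordinates $x_{e,j,i}$ for $e\in\mathcal E\cup\{0\}$, $1\le j\le k$ and $0\le i<r$. There are $O(|\mathcal E|d^{1-1/k})\le d-d_0$ of them.

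Each entry $v_{e,t}$ receives one patch. Write $t=\sum_ji_jr^{j-1}$ in base $r$. The patch has $x_{e,1,i_1}=v_{e,t}$ and $x_{e,j,i_j}=1$ for $j\ge2$, and it is zero elsewhere. The number $v_0$ receives a patch in the same way, with $e=t=0$. This defines an affine map $\iota$ with $K=M+\ell+1$ patches.

**Satisfiable formulas.** Take $w_{e,t}=c_ez_e^{\,t}$, and set $c_0=z_0=1$. The form

$$f_{w,P}(x)+\sum_{e\in\mathcal E\cup\{0\}}c_e\prod_{j=1}^k\Big(\sum_{i<r}z_e^{\,ir^{j-1}}x_{e,j,i}\Big)$$

is a sum of at most $2|\mathcal E|+1$ products of $k$ linear forms. Its value on the patch for $v_{e,t}$ is $w_{e,t}v_{e,t}$, and its value on the patch for $v_0$ is $v_0$. Its sum over all patches is therefore the left side of (8). By Lemma 2.1 and a rescaling of the output weights, $O(|\mathcal E|)\le d^\epsilon$ filters fit the labels.

**Unsatisfiable formulas.** Let $w$ be admissible, and choose $e$ with $s_{R+1}(H(w_e))\ge\kappa$.

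Fix $i$, and let only the entries $P_{e,i,\cdot}$ be nonzero. Distinct monomials of degree $k-1$ correspond to distinct rows of $H(w_e)$. Solving for $H(w_e)P_{e,i,\cdot}$ to be a coordinate vector therefore makes $f_{w,P}$ a positive integer multiple of any chosen monomial divisible by $x_i$. This can be done with $\|P\|\le1/\kappa$.

Thus $P\mapsto f_{w,P}$ maps onto all forms of degree $k$, with a right inverse of norm $2^{\mathrm{poly}}$. Evaluation at $b_1,\dots,b_M$ is an invertible integer matrix with bounded entries, so its inverse also has norm $2^{\mathrm{poly}}$. Since

$$\Psi(\xi,w)P=\big(k(1+\xi_l)^{k-1}f_{w,P}(b_l)\big)_{l=1}^M,$$

condition (9) holds with $J=1$ for every $\xi$.

Theorem 4.2 excludes all models with $p<M-\ell-1$. To conclude, observe that

$$M\ge\big(1-\tfrac\epsilon2-o(1)\big)\binom{d+k}{k},\qquad\ell=O(|\mathcal E|d^{k-1})=o(d^k).\qquad∎$$

**Corollary 5.2 (Width needed for efficient training).** *The conclusion of Theorem 5.1 holds for networks (2) with at most $(1-\epsilon)d^{k-1}/k!$ filters. When $k=2$, it holds for networks with at most $(1-\epsilon)d$ filters.*

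*Proof.* A network with $m$ filters is a model of polynomial size with $m(d+1)+O(1)$ parameters. The first claim follows from Theorem 5.1 with $\epsilon/2$ in place of $\epsilon$.

For $k=2$, the network averages a polynomial $x^TZx+z^Tx+z_0$ over the patches, where $Z$ is symmetric and has rank at most $m$. After permuting coordinates, we can write $Z=[I_m\ \ X]^TY[I_m\ \ X]$ with $Y$ symmetric. This representation uses

$$\frac{m(m+1)}2+m(d-m)+d+1=\binom{d+2}2-\binom{d-m+1}2$$

parameters. Apply Theorem 5.1 with $\epsilon^2/2$ in place of $\epsilon$. ∎

**Remark 5.3.** For $\sigma(t)=t^k$, two filters already give hardness up to $d^{k-\epsilon}$ parameters. Rescale the $m$ filters of Theorem 5.1 so that $\alpha_j=\pm1$. Concatenate those of each sign into a vector in $\mathbb R^{md}$, with zero blocks for the other sign. Replace each patch $x$ by the $m$ patches $e_j\otimes x$. The new input is an affine function of the old one, and the filter size grows by an arbitrarily small power of $d$.

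## 6 Discussion

The lifted formulation achieves polynomial running time by using many parameters. We have shown that, in the worst case, efficient training with any other architecture needs essentially as many. For pooled networks this holds at every degree, up to a factor arbitrarily close to one.

The results have several limits. The hard instances have exponentially small margins relative to the size of the inputs, so they say nothing about large-margin or Gaussian data. The bound $d^C$ on the size of a model is necessary, because a circuit allowed to grow with the precision of the data could build its weights from the constant $1$. Square roots and logarithms are not among the gates of Definition 1.

For fully connected networks of degree $k\ge3$, our method gives the lower bound $d^{2-\epsilon}$, while the lift uses $\Theta(d^k)$ parameters. Closing this gap without pooling remains open, as does derandomizing the reductions.

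## A Proofs

### Proof of Theorem 3.2, part 2

Suppose that $\|Aw-b\|\le\kappa$ and that $s_{R+1}(H(w_e))<\kappa$ for every $e$. We construct a flow with $|\operatorname{supp}\mu_T|\le R$. None of the factors $2^{\mathrm{poly}}$ below depends on $\kappa$ or on $w$.

Forms may have complex coefficients, and their norms are the norms of their coefficient vectors. Their zeros are points $z=X/Y$ of the Riemann sphere. We use Gelfond's inequality $\|gh\|\ge2^{-O(\deg gh)}\|g\|\|h\|$.

**Approximate annihilators.** For each $e$, a left singular vector of $H(w_e)$ gives a form $g_e$ of degree $R$ and norm one with

$$|w_e(g_eh)|\le\kappa\|h\|\quad\text{for every form }h\text{ of degree }3R. \tag{10}$$

For $w_0$, take $g_0=X-Y$, whose multiples it annihilates exactly.

**Separating the zeros.** A zero of $g_e\circ\gamma$ in $\mathbb D$ corresponds to a zero of $g_e$ in $\gamma\mathbb D$. By (6), the forms $g_e\circ\gamma$, over all $e$ and $\gamma$, have at most $|\mathcal E|R+1$ zeros in $\mathbb D$ in total.

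We can therefore choose $\rho\in[\frac18,\frac14]$ so that every zero of every $g_e\circ\gamma$ is at distance at least $1/\mathrm{poly}$ from the circle $|z-1|=\rho$.

**Cutoff forms.** Let $g$ be a product of at most four of these forms. Factor it as $g=g_{\rm in}g_{\rm out}$, according to whether the zeros lie inside or outside the circle. We claim that there is a form $\chi_g$ of degree $4R$ with

$$\chi_g\equiv Y^{4R}\pmod{g_{\rm in}},\qquad\chi_g\equiv0\pmod{g_{\rm out}},\qquad\|\chi_g\|\le2^{\mathrm{poly}}. \tag{11}$$

If $g_{\rm in}$ is constant, take $\chi_g=0$. If only $g_{\rm out}$ is constant, take $\chi_g=Y^{4R}$.

Otherwise, rescale both factors to be products of linear forms of norm one. Their resultant is a product of at most $(4R)^2$ determinants. By the choice of $\rho$, each has absolute value at least $1/\mathrm{poly}$. Cramer's rule for the Sylvester matrix then gives

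$$Y^{\deg g-1}=h_1g_{\rm in}+h_2g_{\rm out},\qquad\|h_1\|,\|h_2\|\le2^{\mathrm{poly}}.$$

The form $\chi_g=Y^{4R-\deg g+1}h_2g_{\rm out}$ satisfies (11).

**An approximate flow.** Define

$$\mu_e(\gamma)=w_e\big(\chi_{g_e\circ\gamma}\circ\gamma^{-1}\big).$$

This vanishes unless $g_e$ has a zero in $\gamma\mathbb D$. Hence $|\operatorname{supp}\mu_e|\le R$. For $e=0$, the definition gives $\mu_0(\gamma)=[\gamma=1]$, as required.

Consider an equation (5) whose index $\gamma$ has length at most $|\mathcal E|R$. Each of its terms has the form $\pm\mu_e(\gamma_e)$, with $\gamma_e\in\{\gamma,a_e^{-1}\gamma\}$. Substituting $\gamma_e^{\pm1}$ into a form changes its norm by a factor of at most $2^{\mathrm{poly}}$.

Let $g$ be the product of the at most four forms $g_e\circ\gamma_e$. By (11), the difference $\chi_g-\chi_{g_e\circ\gamma_e}$ is divisible by $g_e\circ\gamma_e$. By Gelfond's inequality, the quotient has norm at most $2^{\mathrm{poly}}$. It follows from (10) that

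$$\big|\mu_e(\gamma_e)-w_e(\chi_g\circ\gamma_e^{-1})\big|\le2^{\mathrm{poly}}\kappa.$$

The signed sum of the numbers $w_e(\chi_g\circ\gamma_e^{-1})$ is the left side of (7) at $F=\chi_g\circ\gamma^{-1}$. Its absolute value is at most $2^{\mathrm{poly}}\kappa$. So this equation (5) holds with error at most $2^{\mathrm{poly}}\kappa$.

**An exact flow.** Join each nonzero unknown $\mu_e(\gamma)$, $e\in\mathcal E$, to the equations in which it occurs. Keep the connected components of the equations that contain $\mu_0(1)$, and set all other unknowns to zero.

There are at most $|\mathcal E|R$ nonzero unknowns, and each joins equations whose indices differ by at most one letter. Every retained equation thus has an index of length at most $|\mathcal E|R$, and holds with error at most $2^{\mathrm{poly}}\kappa$. All other equations now read $0=0$.

The retained equations form a linear system of polynomial size in the retained unknowns, with coefficients in $\{0,\pm1\}$. Suppose that it were inconsistent. By Cramer's rule, an integer combination of its equations, with coefficients at most $2^{\mathrm{poly}}$, would equate $0$ with a nonzero integer. Every assignment would then violate some equation by at least $2^{-\mathrm{poly}}$. This is impossible for a small enough $\kappa=2^{-\mathrm{poly}}$.

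The system therefore has an exact real solution. This is a flow with $|\operatorname{supp}\mu_T|\le R<2^T$, so the formula is satisfiable by Lemma 3.4. ∎

### Proof of Lemma 4.1

Let $F$ have $a$ rows, and suppose that the event occurs at $\vartheta$. Let $U$ contain the top $M$ left singular vectors of $F(\vartheta)$. By the Cauchy–Binet formula, some set $I$ of $M$ rows has $|\det U_I|\ge2^{-a}$. The singular values of $U_I$ are at most one, so $s_M(U_I)\ge2^{-a}$. Since $F_IF_I^T\succeq\kappa'^2U_IU_I^T$, we obtain $s_M(F_I)\ge2^{-a}\kappa'$.

Consequently, $P$ is within distance $\rho=2^a\lambda/\kappa'$ of the set

$$Z_I=\{P':\ \exists\vartheta\text{ with }\operatorname{rank}F_I(\vartheta)=M\text{ and }F_I(\vartheta)P'=g_I(\vartheta)\}.$$

The claim is trivial if $\rho>1$, so we may intersect $Z_I$ with $[-1,2]^D$. The set is tame, because full row rank is equivalent to the existence of a right inverse.

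The set $Z_I$ also has volume zero. Indeed, fix the guards of the circuit and $M$ independent columns of $F_I$. The corresponding $M$ coordinates of $P'$ are then analytic functions of $\vartheta$ and of the other $D-M$ coordinates. So $Z_I$ is covered by finitely many analytic images of open sets of dimension less than $D$.

Now thicken $Z_I$ by the interval $[-\rho,\rho]$ in one coordinate direction at a time. Every intermediate set is tame and lies in $[-2,3]^D$. By (3), each step adds length at most $2^{\mathrm{poly}}\rho$ on every line in that direction. The final set therefore has volume at most $2^{\mathrm{poly}}\rho$, and it contains $P$.

Summing over the at most $2^a$ choices of $I$ proves the first claim. Applying (4) to the thickened sets proves the claim for the grid. ∎
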